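\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=.9in]{geometry}
\usepackage{enumitem}
\usepackage[bookmarks=false]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{The price of anonymity in the optimal control of many agents}
\author{Claude}
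\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A planner steers $N$ interacting finite-state agents with a common control and learns about them through the signals they emit. We ask what it is worth to know who sent each signal. The agents are divided into groups of size $k$, and each signal reveals only the group of its sender.

For smooth data, a compact control set, independent initial states, and a nondegenerate mean-field optimum along which the rates are positive, we determine the $N^{-1}$ correction to the optimal cost for every $k$. It is given by a least-squares problem for $k$ independent agents. As $k$ grows it increases to the linear-quadratic-Gaussian cost of the Kalman filter, and we identify the $k^{-1}$ term of the difference. If the signal rates depend only on the state of the sender and anonymous signals have any value at this order, then every reduction of $k$ strictly lowers the cost. In a two-state example, named signals at rate $q$ give the same equilibrium estimation error as anonymous signals at rate $q+q^2/4$.
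\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A health authority receives test results, and a grid operator receives reports from appliances. A report may carry the name of its sender, or only a household or a district, or nothing. When the same control is applied to everyone and the cost depends only on the population as a whole, it is not clear that names should matter.

Palmer \cite{palmer} studied such a problem with $N$ finite-state agents whose signals are pooled into anonymous counts. Observations play no role in the mean-field limit. They enter the cost at order $N^{-1}$, where a feedback built on the Kalman filter attains the value of a linear-quadratic-Gaussian (LQG) problem \cite[Proposition 4.2]{palmer}. The matching lower bound is stated there as Theorem* 4.1 with a sketch, the obstacle being that conditional distributions need not pass to weak limits.

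We keep this model and vary what a signal says about its sender. The population is partitioned into groups, and each signal is tagged with its group. Groups of size one give named signals, and a single group gives the problem of \cite{palmer}. Under the smoothness, nondegeneracy and positivity assumptions of Section \ref{sec:mf}, we prove in Theorem \ref{thm:main} that the optimal cost with groups of size $k$ is
\[
J^*+\frac1N\Big(\cC^0+\int_0^T\tr\big(K_t^\top R_tK_t\,\Pi_t^{(k)}\big)\,dt\Big)+o(N^{-1}).
\]
Here $J^*$ is the mean-field cost, and $\cC^0$, $K_t$, $R_t$ come from the fully observed linear-quadratic problem. The matrix $\Pi^{(k)}_t$ is the error of a least-squares problem for $k$ independent, uncontrolled agents. For any partitions whose group sizes tend to infinity, however slowly, the formula holds with the Kalman covariance $\Pi^{(\infty)}_t$. In particular, under our assumptions, we obtain the cost formula of Theorem* 4.1 of \cite{palmer}.

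Theorem \ref{thm:size} describes the dependence on $k$. The matrices $\Pi^{(k)}_t$ increase with $k$, and
\[
\Pi^{(k)}_t=\Pi_t^{(\infty)}-k^{-1}\,\Xi_t+o(k^{-1}),
\]
where $\Xi_t$ measures the information in pairs of signals from one agent. If the signal rates depend only on the state of the sender, the increase is strict in every direction in which anonymous signals reduce the variance at all. Thus Gaussian fluctuations alone do not make the Kalman filter optimal: anonymity is also needed. With names, a nearly optimal planner applies a nonlinear statistic to each agent's record and adds the results.

The Kalman filter for a sampled population of controlled Markov chains was derived in \cite{cbm}, where it is suggested that it approximates the nonlinear filter. Filters for unlabelled observations are constructed in \cite{kim}, and the Fisher information about static parameters that is lost through unknown data association is studied in \cite{hsj}. For the fully observed control problem see \cite{cecchin}. We know of no earlier result on the value of labels for control, or on the filtering error of controlled interacting agents with labelled signals at the scale of the fluctuations.

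Two of our tools are borrowed. The operator through which the interaction enters is a form of the resolvent in the path-space central limit theorem of Shiga and Tanaka \cite{st}. The comparison of group sizes follows work on Fisher information in the central limit theorem. It uses the variance decomposition of \cite{es,dks}, the idea from \cite{jb} that a nearly additive function of a sum is nearly linear, and Johnson's observation \cite{johnson} that a gap for two summands gives the rate $k^{-1}$. We prove that gap for the signal process and also find the limiting coefficient. For the lower bound on the cost we use a leave-one-out change of measure. It gives martingales that are exactly orthogonal to everything the planner has seen, for every policy, so no convergence of conditional distributions is required.

We illustrate the results with the two examples of \cite{palmer}. In the subcritical Ising example with signal rate $q$, the loss relative to $\cC^0$ is of order $q^{-1/2}$ without names and $q^{-1}$ with them. In the epidemic example with a small infection cost, names strictly improve the estimate of the infected population.

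Some related problems are not treated here.
\begin{itemize}
\item A planner who knows names could also choose whom to test, or give different agents different controls. We keep the controls of \cite{palmer}, so that only the information changes.
\item Our assumptions exclude degenerate or multiple mean-field optimizers, and our constants depend on the time horizon.
\end{itemize}

\section{Many agent problem with grouped signals}

The agents have states $\sigma^i_t\in\{1,\ldots,l\}$ and empirical measure $\Sigma_t=\frac1N\sum_i\delta_{\sigma_t^i}$ in the simplex $\Delta^l\subset\R^l$. The initial states are independent with law $S_0$. The control $\alpha_t$ takes values in a compact convex set $U\subset\R^m$. An agent in state $\sigma$ moves to $\gamma\neq\sigma$ at rate $\beta(\sigma,\gamma,\Sigma_t,\alpha_t)$ and emits a signal of type $\upsilon\in\{1,\ldots,\tilde l\}$ at rate $\tilde\beta(\sigma,\upsilon,\Sigma_t)$.

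We call both transitions and emissions \emph{events}, and discard those whose rate vanishes identically. An event $e$ has a source state $\sigma_e$, a rate $\beta_e(\Sigma,\alpha)$ and a jump $v_e$, which is $\delta_\gamma-\delta_{\sigma_e}$ for a transition to $\gamma$ and $0$ for an emission. If $Y^{i,e}$ counts the events $e$ of agent $i$, then
\begin{equation}\label{eq:M}
M^{i,e}_t=Y^{i,e}_t-\int_0^t1\{\sigma^i_{s}=\sigma_e\}\,\beta_e(\Sigma_s,\alpha_s)\,ds
\end{equation}
is a martingale. We construct the system, one event at a time, by thinning independent Poisson random measures indexed by $(i,e)$. The drift, the mean signal rate and the covariance rate are
\begin{gather*}
b(S,A)=\sum_ev_e\,S^{\sigma_e}\beta_e(S,A),\qquad
\tilde b^\upsilon(S)=\sum_\sigma S^\sigma\tilde\beta(\sigma,\upsilon,S),\\
\Theta(S,A)=\sum_ev_ev_e^\top S^{\sigma_e}\beta_e(S,A).
\end{gather*}

The signals of agent $i$ up to time $t$ form a finite counting measure $y^i$ on $\X=[0,t]\times\{1,\ldots,\tilde l\}$. Let $\mathcal P_N$ be a deterministic partition of the agents. The planner observes $\sum_{i\in I}y^i$ for each block $I\in\mathcal P_N$. A control is admissible if it is a $U$-valued predictable functional of these observations. The optimal cost is
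\[
\mathcal V^N=\inf_\alpha J^N[\alpha],\qquad J^N[\alpha]=\E\Big[\int_0^TL(\Sigma_t,\alpha_t)\,dt+G(\Sigma_T)\Big].
\]

We say that $(\mathcal P_N)$ has \emph{group size} $k<\infty$ if the fraction of agents in blocks of size exactly $k$ tends to one. It has group size $\infty$ if, for every $k'$, the fraction in blocks of size at most $k'$ tends to zero.

\section{Mean-field approximation}\label{sec:mf}

For measurable $A:[0,T]\to U$, let $S$ solve $\dot S_t=b(S_t,A_t)$ from $S_0$, and put $J^{MF}[A]=\int_0^TL(S_t,A_t)\,dt+G(S_T)$. We assume the following throughout.
\begin{enumerate}[label={\normalfont\bf A\arabic*}]
\item\label{A1} The functions $\beta_e$, $L$, $G$ are $C^3$ near $\Delta^l\times U$.
\item\label{A2} There are a continuous control $A^*$ with values in the interior of $U$ and a constant $c>0$ such that $J^{MF}[A]-J^{MF}[A^*]\ge c\int_0^T|A_t-A^*_t|^2dt$ for all $A$. We write $S^*$ for its trajectory and $J^*$ for its cost.
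\item\label{A3} We have $\beta_e(S^*_t,a)>0$ and $\tilde b^\upsilon(S^*_t)>0$ for all $e$, $\upsilon$, $t\in[0,T]$ and $a\in U$.
\end{enumerate}
Constants $c,C>0$ may change from line to line and never depend on $N$.

\subsection{Linear-quadratic data}
Let $\cH(S,A,P)=P\cdot b(S,A)-L(S,A)$, and let the co-state solve $-\dot P^*_t=D_S\cH(S_t^*,A_t^*,P_t^*)$ with $P^*_T=-DG(S^*_T)$. By the Pontryagin principle, $A^*_t$ maximizes $\cH(S^*_t,\cdot,P^*_t)$ over $U$. Evaluating along $(S^*,A^*,P^*)$, we set
\begin{gather*}
E_t=D_Sb,\quad B_t=D_Ab,\quad \tilde E_t=D_S\tilde b,\quad \Theta_t=\Theta,\quad\tilde\Theta_t=\operatorname{diag}\tilde b,\\
Q_t=-\tfrac12D_{SS}\cH,\quad V_t=-\tfrac12D_{SA}\cH,\quad R_t=-\tfrac12D_{AA}\cH .
\end{gather*}
Our last standing assumption is also made in \cite{palmer}.
\begin{enumerate}[label={\normalfont\bf A\arabic*},start=4]
\item\label{A4} We have $R_t>0$, and there is a solution on $[0,T]$ of the Riccati equation
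\[
-\dot Z_t=E_t^\top Z_t+Z_tE_t-K_t^\top R_tK_t+Q_t,\qquad Z_T=\tfrac12D^2G(S^*_T),
\]
where $K_t=R_t^{-1}(Z_tB_t+V_t)^\top$.
\end{enumerate}
With $\Pi_0=\operatorname{diag}S_0-S_0S_0^\top$, the cost of the fully observed LQG problem is
\[
\cC^0=\tr(Z_0\Pi_0)+\int_0^T\tr(Z_t\Theta_t)\,dt.
\]

\subsection{Reference agents}
A \emph{reference agent} starts with law $S_0$ and has the deterministic rates $\beta^*_e(s)=\beta_e(S^*_s,A^*_s)$. Its state at time $s$ has law $S^*_s$. Take $k$ independent reference agents, with paths $\omega^1,\ldots,\omega^k$ that include their signals, and define $\bar M^{i,e}$ by \eqref{eq:M} with $\beta_e^*$ in place of $\beta_e$.

Fix $t$. Let $H_k=H_k(t)$ be the Hilbert space of centered square-integrable functions of these paths on $[0,t]$. By martingale representation for point processes \cite{bremaud}, each $f\in H_k$ can be written as
\begin{equation}\label{eq:rep}
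f=f_0+\sum_{i,e}\int_0^t\psi^{i,e}_s\,d\bar M^{i,e}_s,\qquad
\|f\|^2=\E f_0^2+\sum_{i,e}\E\int_0^t(\psi^{i,e}_s)^2\beta_e^*\,ds.
\end{equation}
Here $f_0$ is a function of the initial states, and $\psi=\psi[f]$ is predictable, with $\psi_s^{i,e}=0$ unless $\sigma^i_{s-}=\sigma_e$. We call $f$ \emph{tame} if $\psi$ can be chosen bounded. Bounded functions are tame, because $\psi$ gives the jumps of the martingale of $f$.

The sensitivity of $f$ to the mean field at time $s$ is
\[
\nabla_sf=k^{-1/2}\sum_{i,e}\E[\psi^{i,e}_s]\,D_S\beta_e(S^*_s,A^*_s)\in\R^l.
\]
We define $\nabla^A_sf\in\R^m$ in the same way with $D_A$. The bounded map $\nabla:H_k\to L^2([0,t];\R^l)$ has the adjoint
\[
\Lambda\theta=k^{-1/2}\sum_{i,e}\int_0^t\theta_s\cdot D_S\log\beta_e(S^*_s,A^*_s)\,d\bar M^{i,e}_s .
\]
Let $x_s=k^{-1/2}\sum_i(\delta_{\sigma^i_s}-S^*_s)$, and define $\chi$ and $\Gamma:H_k\to H_k$ by
\begin{gather*}
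d\chi_s=E_s\chi_s\,ds+k^{-1/2}\sum_{i,e}v_e\,d\bar M^{i,e}_s,\qquad\chi_0=x_0,\\
\Gamma f=f+\int_0^t\nabla_sf\cdot\chi_s\,ds .
\end{gather*}
Operators act on vectors componentwise. The components of $\chi_s$ are tame, and $\Gamma$ preserves tameness. The operator $\Gamma$ on $H_k(t)$ is the restriction of the one on $H_k(T)$. If no rate depends on $\Sigma$, then $\Gamma$ is the identity and $\chi=x$.

Let $\iota:H_1\to H_k$ be the isometry $\iota h=k^{-1/2}\sum_ih(\omega^i)$.

\begin{lemma}\label{lem:Gamma}
We have $\Gamma x_s=\chi_s$ for $s\le t$. Moreover $\Gamma\iota=\iota\Gamma$, and $\Gamma$ is the identity on $(\iota H_1)^\perp$. The operator $\Gamma$ is invertible, and
\begin{equation}\label{eq:adj}
\Gamma^*w=w+\Lambda\langle w,\chi_\cdot\rangle,\qquad(\Gamma^*)^{-1}u=u-\Lambda\langle u,x_\cdot\rangle .
\end{equation}
\end{lemma}
\begin{proof}
The process $x$ solves the equation of $\chi$ with $E_s$ replaced by $E^0_s$, where $E_s^0x=\sum_ev_e\beta_e^*x^{\sigma_e}$. Let $\Phi^0$ be the fundamental matrix of $E^0$. Reading off $\psi[x_s]$, we find $\nabla_{s'}x_s\cdot\chi_{s'}=\Phi^0(s,s')(E_{s'}-E^0_{s'})\chi_{s'}$ for $s'\le s$, and zero afterwards. Thus $\Gamma x_s=\chi_s$ is Duhamel's formula.

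It follows that $\Gamma(f-\int_0^t\nabla_sf\cdot x_s\,ds)=f$, so $\Gamma$ is onto. It differs from the identity by a Hilbert--Schmidt operator, so it is invertible by the Fredholm alternative. Taking adjoints gives \eqref{eq:adj}. Finally $\nabla\iota=\nabla$, and $\nabla$ vanishes on $(\iota H_1)^\perp$ because the range of $\Lambda$ lies in $\iota H_1$.
\end{proof}

\section{The estimation error and the size of the groups}

\subsection{Definition of the error}
Let $O_k=O_k(t)\subset H_k$ be the closed subspace of functions of the pooled signals $y^1+\cdots+y^k$. We define $\Pi^{(k)}_t$ as the covariance of the part of $\chi_t$ orthogonal to $\Gamma O_k$:
\begin{equation}\label{eq:Pi}
\eta\cdot\Pi^{(k)}_t\eta=\min_{g\in O_k}\|\eta\cdot\chi_t-\Gamma g\|^2,\qquad\eta\in\R^l .
\end{equation}
The subspaces $\Gamma O_k(t)$ of the separable space $H_k(T)$ increase with $t$. Their projections are therefore strongly continuous outside a countable set of times, and $\Pi^{(k)}_t$ is measurable in $t$.

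Given the state path of one reference agent, its signal measure $y$ is a Poisson process on $\X$ with the bounded intensity $\lambda(s,\upsilon)=\tilde\beta(\sigma_s,\upsilon,S^*_s)$. On configurations $y$ with $|y|=n$ points, its law is $p(y)\,dz_1\cdots dz_n/n!$, where $p(y)=\E[e^{-\int\lambda}\prod_{z\in y}\lambda(z)]$. By \ref{A3},
\begin{equation}\label{eq:p}
p(0)\ge c,\qquad p(\delta_z)\ge c,\qquad p(y+\delta_z)\le C\,p(y).
\end{equation}

Write $\bar y=y-\E y$, and let $\Lin\subset O_1$ consist of the linear statistics $\int\varphi\,d\bar y$ with $\varphi\in L^2(\X)$. The norm of such a statistic is equivalent to that of $\varphi$. The upper bound holds because $\lambda$ is bounded, and the lower bound follows from \eqref{eq:p} by keeping only configurations with $|y|\le1$. Hence $\Lin$ is closed. Also $\iota\Lin\subset O_k$ for every $k$.

We define $\Pi^{(\infty)}_t$ by \eqref{eq:Pi} with $\Lin$ in place of $O_k$. If $\bar M^\upsilon$ is the compensated count of signals of type $\upsilon$, Lemma \ref{lem:Gamma} gives
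\[
\Gamma\int\varphi\,d\bar y=\sum_\upsilon\int_0^t\varphi(s,\upsilon)\big((\tilde E_s\chi_s)^\upsilon ds+d\bar M^\upsilon_s\big).
\]
The martingales $\bar M^\upsilon$ have covariance rate $\tilde\Theta_s$ and are orthogonal to $\chi_0$ and to the noise that drives $\chi$. The minimization involves only second moments, so it is the problem solved by Kalman and Bucy \cite{kb}. The optimal kernel $\varphi=\kappa$ is continuous, and $\Pi^{(\infty)}$ solves, from $\Pi_0$,
\begin{equation}\label{eq:KB}
\dot\Pi_t=E_t\Pi_t+\Pi_tE_t^\top-\Pi_t\tilde E_t^\top\tilde\Theta_t^{-1}\tilde E_t\Pi_t+\Theta_t .
\end{equation}

\subsection{Pooling makes statistics linear}
For $g\in O_k$ we write $g=\iota h+g^\perp$ with $g^\perp\perp\iota H_1$. Then $h=\sqrt k\,\E[g\mid\omega^1]$ belongs to $O_1$. The Hoeffding decomposition \cite{es} expresses $g$ as an orthogonal sum $\sum_{I\ne\emptyset}g_{|I|}((y^i)_{i\in I})$, where each kernel $g_n$ is symmetric and has mean zero in each argument. In these terms $h=\sqrt k\,g_1$ and $\|g^\perp\|^2=\sum_{n\ge2}\binom kn\|g_n\|^2$.

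For $j\le k$, the function $T_jg=(k/j)^{1/2}\,\E[g\mid\omega^1,\ldots,\omega^j]$ belongs to $O_j$ and has the same $h$ as $g$. Since $\binom jn/\binom kn\le\binom j2/\binom k2$ for $2\le n\le k$,
\begin{equation}\label{eq:drop}
\|(T_jg)^\perp\|^2\le\frac{j-1}{k-1}\,\|g^\perp\|^2\qquad(k\geq 2).
\end{equation}
This is the inequality of \cite[Lemma 5.1]{johnson}.

\begin{lemma}\label{lem:gap}
There is a constant $C$, independent of $t$ and $k\ge2$, such that for all $g\in O_k$,
\[
\operatorname{dist}(h,\Lin)^2\le\frac C{k-1}\,\|g^\perp\|^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:drop} we may take $k=2$. Fix versions of $g$ and $h$, and define $\epsilon$ by
\[
\sqrt2\,g(y+y')=h(y)+h(y')+\epsilon(y,y'),
\]
so that $\E\epsilon^2=2\|g^\perp\|^2$. The function $\varphi(z)=h(\delta_z)-h(0)$ is in $L^2(\X)$ by \eqref{eq:p}. Put $\tilde h(y)=h(y)-h(0)-\int\varphi\,dy$. The pairs $(y+\delta_z,0)$ and $(y,\delta_z)$ have the same sum, and so
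\[
\tilde h(y+\delta_z)=\tilde h(y)+\epsilon(y,\delta_z)-\epsilon(y+\delta_z,0).
\]
Let $a_n^2=\E[\tilde h(y)^2;|y|=n]$ and $\epsilon_n^2=\E[\epsilon(y,y')^2;|y|+|y'|=n]$. Take the norm of the last identity in $L^2(p(y+\delta_z)\,dy\,dz/n!)$, with $|y|=n-1$. By \eqref{eq:p}, the density $p(y+\delta_z)$ is at most a constant times each of $p(y)$, $p(y)p(\delta_z)$ and $p(y+\delta_z)p(0)$. Therefore
\[
a_n\le(C/n)^{1/2}a_{n-1}+C\epsilon_n,\qquad a_0=0 .
\]
Iteration gives $a_n\le C\sum_{j\le n}\big(C^{n-j}/(n-j)!\big)^{1/2}\epsilon_j$. By Young's convolution inequality, $\E\tilde h^2\le C\,\E\epsilon^2$. Finally $h-\int\varphi\,d\bar y=\tilde h-\E\tilde h$.
\end{proof}

\subsection{Dependence on the group size}
Fix $t>0$ and $\eta\in\R^l$, and write $\pi_k=\eta\cdot\Pi_t^{(k)}\eta$. Let $f=\eta\cdot x_t\in H_1$, let $h_\infty=\int\kappa\,d\bar y$ be the optimal linear statistic, and let
\[
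r=\Gamma^*\Gamma(f-h_\infty)\in H_1 .
\]
Optimality of $h_\infty$ means that $r\perp\Lin$. For symmetric $\varphi\in L^2(\X^2)$ set
\[
y^{[2]}(\varphi)=\sum_{\{z,z'\}\subset y}\varphi(z,z'),\qquad|\varphi|_*^2=\E\Big(\iint\varphi\,d\bar y^1d\bar y^2\Big)^2,
\]
where the sum is over unordered pairs of distinct points. The first quantity has $L^2$ norm at most $C\|\varphi\|$, as $\lambda$ is bounded. The norm $|\cdot|_*$ is equivalent to the $L^2$ norm, as it comes from the tensor square of the covariance of $y$. Since $r$ is linear in $\eta$, we may define a matrix $\Xi_t\ge0$ by
\begin{equation}\label{eq:Xi}
\eta\cdot\Xi_t\eta=\sup_{\varphi\ne0}\frac{2\,\E[r\,y^{[2]}(\varphi)]^2}{|\varphi|_*^2}.
\end{equation}

\begin{theorem}\label{thm:size}
Assume \ref{A1}--\ref{A3}.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item Either $\pi_1=\pi_2=\cdots=\pi_\infty$, or $\pi_1<\pi_2<\cdots<\pi_\infty$.
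\item We have $\pi_\infty-\pi_k\le C|\eta|^2/k$ with $C$ independent of $t$ and $k$, and $k(\pi_\infty-\pi_k)\to\eta\cdot\Xi_t\eta$ as $k\to\infty$.
\item If $\tilde\beta$ does not depend on $\Sigma$ and $\pi_\infty<\|\eta\cdot\chi_t\|^2$, then the strict alternative holds in {\normalfont(a)}.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:Gamma}, $\pi_k=\min_{g\in O_k}\{\|\Gamma(f-h)\|^2+\|g^\perp\|^2\}$. Replacing $g$ by $\iota h_\infty+g$ gives
\begin{equation}\label{eq:gapformula}
\pi_\infty-\pi_k=\max_{g\in O_k}\big\{2\langle r,h\rangle-\|\Gamma h\|^2-\|g^\perp\|^2\big\}\ge0 .
\end{equation}

(a) Let $g$ be the minimizer for $\pi_{k+1}$. Using $T_kg$ as a competitor and applying \eqref{eq:drop}, we get $\pi_k\le\pi_{k+1}-\|g^\perp\|^2/k$. Suppose that $\pi_k=\pi_{k+1}$. Then $g^\perp=0$, so $h\in\Lin$ by Lemma \ref{lem:gap}, and $\pi_{k+1}=\pi_\infty$. Now \eqref{eq:gapformula} forces $\langle r,h\rangle=0$ for every element of $O_{k+1}$.

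Apply this to the centered version of $\exp(-\sum_i\int\varphi\,dy^i)$, with $\varphi\ge0$ bounded. Its $h$ is a positive multiple of the centered version of $\exp(-\int\varphi\,dy)$. These exponentials are closed under products and generate $\sigma(y)$, so their centered versions span a dense subspace of $O_1$. Hence $\E[r\mid y]=0$, which by \eqref{eq:gapformula} is equivalent to $\pi_1=\pi_\infty$.

(b) The bound is trivial for $k=1$. For $k\ge2$ let
\[
d_k=\sup\big\{\langle r,h\rangle^2:\ g\in O_k,\ h\perp\Lin,\ \|g^\perp\|^2\le k-1\big\}.
\]
For these $g$ we have $\|h\|\le C$ by Lemma \ref{lem:gap}, so $d_k\le C|\eta|^2$. Subtracting an element of $\iota\Lin$ from $g$ changes neither $\langle r,h\rangle$ nor $g^\perp$. Optimizing \eqref{eq:gapformula} over scalar multiples therefore gives
\[
\frac{d_k}{k-1+C}\le\pi_\infty-\pi_k\le\frac{d_k}{k-1}.
\]
It remains to show that $d_k\to\eta\cdot\Xi_t\eta$.

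Let $g$ be the centered version of $(y^1+\cdots+y^k)^{[2]}(\varphi)$. Then $\|g^\perp\|^2=\binom k2|\varphi|_*^2$, and $h$ equals $\sqrt k\,y^{[2]}(\varphi)$ up to a constant and an element of $\Lin$. Removing the linear part and rescaling shows that $d_k\ge\eta\cdot\Xi_t\eta$.

For the converse, take $g$ within $1/k$ of the supremum $d_k$, along a sequence realizing $\limsup d_k$. We have
\[
\sqrt3\,T_3g=\sum_{i\le3}h(y^i)+\sum_{i<j\le3}\sqrt k\,g_2(y^i,y^j)+\sqrt k\,g_3(y^1,y^2,y^3),
\]
with $\|h\|\le C$, $k\|g_2\|^2\le2$ and $k\|g_3\|^2\le6/(k-2)$. Along a subsequence, $h\rightharpoonup h_1$ and $\sqrt k\,g_2\rightharpoonup h_2$ weakly, with $\|h_2\|^2\le2$ and $\langle r,h_1\rangle^2=\limsup d_k$. Since $O_3$ is weakly closed, there is a function $F$ such that, almost surely,
\[
F(y^1+y^2+y^3)=\sum_ih_1(y^i)+\sum_{i<j}h_2(y^i,y^j).
\]
The empty configuration is an atom, so we can put
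\begin{align*}
h_1^\circ(y)&=h_1(y)-h_1(0)+2h_2(y,0)-2h_2(0,0),\\
h_2^\circ(y,y')&=h_2(y,y')-h_2(y,0)-h_2(0,y')+h_2(0,0).
\end{align*}
These vanish when an argument is empty, and the identity for $F$ holds with them up to a constant.

If $p(y+\delta_z)p(y')>0$, then by \eqref{eq:p} the triples $(y+\delta_z,0,y')$ and $(y,\delta_z,y')$ both have positive density. We compare them, first for $y'=0$ and then in general. For almost every such $(y,z,y')$ this gives
\begin{align*}
h_1^\circ(y+\delta_z)&=h_1^\circ(y)+h_1^\circ(\delta_z)+h_2^\circ(y,\delta_z),\\
h_2^\circ(y+\delta_z,y')&=h_2^\circ(y,y')+h_2^\circ(\delta_z,y').
\end{align*}
Let $\varphi(z,z')=h_2^\circ(\delta_z,\delta_{z'})$, which is symmetric and square-integrable by \eqref{eq:p}. Induction on the number of points gives $h_2^\circ(y,y')=\iint\varphi\,dy\,dy'$ and $h_1^\circ(y)=\int h_1^\circ(\delta_z)\,y(dz)+y^{[2]}(\varphi)$. By uniqueness of the Hoeffding decomposition, $h_2=\iint\varphi\,d\bar y\,d\bar y'$, and $h_1$ equals $y^{[2]}(\varphi)$ up to a constant and an element of $\Lin$. Thus $|\varphi|_*^2\le2$ and $\langle r,h_1\rangle^2=\E[r\,y^{[2]}(\varphi)]^2\le\eta\cdot\Xi_t\eta$.

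(c) Under the hypothesis, $\Lambda\theta$ involves only transitions, as does $\chi$. By the formulas for $\Gamma$ and $\Gamma^*$, we have $r=F-\int\kappa\,dy$, where now $F$ is a function of the state path. It satisfies $|F|\le C(1+\mathcal N)$, with $\mathcal N$ the number of transitions. If the alternative is not strict, then $\E[r\mid y]=0$, that is, $\int\kappa\,dy=\E[F\mid y]$.

Since $\pi_\infty<\|\eta\cdot\chi_t\|^2$, the kernel $\kappa$ is not zero. Choose a type $\upsilon$ and an interval on which $\kappa(\cdot,\upsilon)$ has constant sign and modulus at least $\epsilon>0$. Let $y$ consist of $n$ signals of type $\upsilon$ in this interval, so that $|\int\kappa\,dy|\ge\epsilon n$. By \ref{A3}, with positive probability the agent starts in a state that emits $\upsilon$ and stays there until time $t$. Hence $p(y)\ge c^{n+1}$, and the conditional law of the state path given $y$ has density at most $e^{C(n+1)}$ with respect to its unconditional law. By Jensen's inequality, for every $\theta>0$,
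\[
\theta\,\E[\mathcal N\mid y]\le C(n+1)+\log\E e^{\theta\mathcal N}.
\]
The last term is finite because the rates are bounded. As $\theta$ is arbitrary, $\E[F\mid y]=o(n)$ uniformly over these $y$, which have positive probability for each $n$. This is a contradiction.
\end{proof}

\begin{remark}
The hypothesis on $\tilde\beta$ in {\normalfont(c)} cannot be dropped. Suppose that $\tilde\beta$ depends on $\Sigma$ but not on the state of the sender. Then $y$ is independent of the state path, and $r$ is a function of that path plus a linear statistic. Hence $\E[r\mid y]\in\Lin\cap\Lin^\perp=\{0\}$. Names are then of no use, even when the signals are informative.
\end{remark}

\section{Fluctuations and the optimal cost}

We return to the $N$ interacting agents, under a sequence of controls whose index $N$ we suppress. Put $\fs=\sqrt N(\Sigma-S^*)$ and $\fa=\sqrt N(\alpha-A^*)$, and let $\|\fa\|$ be the norm in $L^2([0,T])$. The noise is
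\[
\mu_t=\fs_0+N^{-1/2}\sum_{i,e}v_eM^{i,e}_t,\qquad\fm=\sup_{t\le T}|\mu_t| .
\]
By the Burkholder--Davis--Gundy inequality, every moment of $\fm$ is bounded uniformly in $N$ and in the control. The linear responses to the noise and to the control are
\[
\zeta_t=\mu_t+\int_0^tE_s\zeta_s\,ds,\qquad(\cD\fa)_t=\int_0^t\big(E_s(\cD\fa)_s+B_s\fa_s\big)ds .
\]
Taylor's theorem and Gronwall's inequality give
\begin{equation}\label{eq:gronwall}
\sup_t|\fs_t|\le C(\fm+\|\fa\|),\qquad\sup_t|\fs_t-\zeta_t-(\cD\fa)_t|\le CN^{-1/2}(\fm^2+\|\fa\|^2),
\end{equation}
and the same bounds hold on every initial time interval.

\subsection{Expansion of the cost}
We first refine the expansion in \cite[Lemma 4.1]{palmer} so that it covers controls that are bounded only in mean square. For a bounded predictable process $\hat\fa$, write
\[
\cR[\hat\fa]=\E\int_0^T\big|R_t^{1/2}\big(\hat\fa_t+K_t(\cD\hat\fa)_t+K_t\zeta_t\big)\big|^2dt,
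\]
where $\zeta$ is that of the system controlled by $\alpha$.

\begin{lemma}\label{lem:cost}
\leavevmode
\begin{enumerate}[label={\normalfont(\alph*)}]
\item If every moment of $\sup_t|\fa_t|$ is bounded in $N$, then $N(J^N[\alpha]-J^*)=\cC^0+\cR[\fa]+o(1)$.
\item If $N(J^N[\alpha]-J^*)$ is bounded above, then $\E\|\fa\|^2\le C$. Moreover there is a process $\hat\fa$, bounded for each $N$ and a nonanticipating function of $\fa$, such that $N(J^N[\alpha]-J^*)\ge\cC^0+\cR[\hat\fa]-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define
\begin{align*}
\ell_t(S,A)&=\cH(S^*_t,A^*_t,P^*_t)-\cH(S,A,P^*_t)+D_S\cH(S^*_t,A^*_t,P^*_t)\cdot(S-S^*_t),\\
\Psi(S,A)&=\int_0^T\ell_t(S_t,A_t)\,dt+G(S_T)-G(S^*_T)-DG(S^*_T)\cdot(S_T-S^*_T).
\end{align*}
Applying the product rule to $P^*\cdot(\Sigma-S^*)$ and using $\E\Sigma_0=S_0$, we get $J^N[\alpha]-J^*=\E\Psi(\Sigma,\alpha)$. Likewise $J^{MF}[A]-J^*=\Psi(S,A)$ for every mean-field trajectory. We have $\ell_t(S^*_t,A)\ge0$ and $|D_S\ell_t|\le C(|S-S^*_t|+|A-A^*_t|)$. Since $A_t^*$ is an interior maximizer of $\cH$,
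\begin{equation}\label{eq:taylor}
N\ell_t(\Sigma_t,\alpha_t)=\fs_t\cdot Q_t\fs_t+2\fs_t\cdot V_t\fa_t+\fa_t\cdot R_t\fa_t+O\big(N^{-1/2}(|\fs_t|^3+|\fa_t|^3)\big).
\end{equation}

Let $LQ(\fs,\fa)$ be the time integral of this quadratic form plus $\fs_T\cdot Z_T\fs_T$. For $\hat\fs=\zeta+\cD\hat\fa$, It\^o's formula for $\hat\fs_t\cdot Z_t\hat\fs_t$ and the Riccati equation give
\begin{equation}\label{eq:square}
\E\,LQ(\hat\fs,\hat\fa)=\tr(Z_0\Pi_0)+\E\int_0^T\tr\big(Z_t\Theta(\Sigma_t,\alpha_t)\big)dt+\cR[\hat\fa].
\end{equation}
If $\E\|\fa\|^2\le C$, the first two terms tend to $\cC^0$ by \eqref{eq:gronwall}. Part (a) now follows from \eqref{eq:gronwall} and \eqref{eq:taylor}.

For (b), let $S^\alpha$ be the mean-field trajectory driven by the realized path of $\alpha$. Then $\sqrt N|\Sigma-S^\alpha|\le C\fm$ and $\sqrt N|S^\alpha-S^*|\le C\|\fa\|$. By the bound on $D_S\ell$ and \ref{A2},
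\begin{equation}\label{eq:coercive}
N\Psi(\Sigma,\alpha)\ge N\Psi(S^\alpha,\alpha)-C\fm(\fm+\|\fa\|)\ge c\|\fa\|^2-C\fm^2 .
\end{equation}
Hence $\int_0^\infty\PP(\|\fa\|^2>\tau)\,d\tau=\E\|\fa\|^2\le C$. The integral of $1/\tau$ over $[\sqrt{\log N},\log N]$ diverges with $N$, so we can choose $\tau_N$ in this interval with $\tau_N\PP(\|\fa\|^2>\tau_N)\to0$. Set
\[
\hat\fa_t=\fa_t\,1\{|\fa_t|\le N^{1/4}\}\,1\Big\{\int_0^t|\fa_s|^2ds\le\tau_N\Big\},\qquad X=1+\fm+\sqrt{\tau_N}.
\]

Consider the event $\|\fa\|^2\le\tau_N$. The set of times where $|\fa_t|>N^{1/4}$ has measure at most $N^{-1/2}\tau_N$, and $\int|\fa-\hat\fa|\,dt\le N^{-1/4}\tau_N$. Thus $|\fs|+|\hat\fs|\le CX$ and $|\fs-\hat\fs|\le CN^{-1/4}X^2$. On that set of times we use $N\ell_t\ge-C|\fs_t|(|\fs_t|+|\fa_t|)$, and elsewhere we use \eqref{eq:taylor}. This gives
\[
N\Psi(\Sigma,\alpha)\ge LQ(\hat\fs,\hat\fa)-CN^{-1/4}X^4 .
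\]
On the complementary event, \eqref{eq:coercive} and $\|\hat\fa\|^2\le\tau_N$ give $N\Psi(\Sigma,\alpha)\ge LQ(\hat\fs,\hat\fa)-C(\fm^2+\tau_N)$. Each error has vanishing expectation on its event, and \eqref{eq:square} finishes the proof.
\end{proof}

\subsection{Approximate optimal controls}
Fix $k<\infty$ and disjoint groups $I_1,\ldots,I_n$ of $k$ agents, with $nk/N\to1$. Let $\omega_j$ be the path of group $I_j$. Its law is absolutely continuous with respect to that of $k$ reference agents, since $\beta_e^*>0$. For tame $f\in H_k(t)$, represented as in \eqref{eq:rep}, define
\begin{align*}
\xi^N(f)&=n^{-1/2}\sum_jf(\omega_j),\\
W^N(f)&=n^{-1/2}\sum_j\Big(f_0(\omega_j)+\sum_{i\in I_j,\,e}\int_0^t\psi_s^{i,e}(\omega_j)\,dM^{i,e}_s\Big).
\end{align*}
Every moment of $W^N(f)$ is bounded uniformly in $N$ and in the control. Also $\zeta_s$ equals $(nk/N)^{1/2}W^N(\chi_s)$ plus the orthogonal contributions of the $o(N)$ remaining agents, so
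\begin{equation}\label{eq:zeta}
\sup_s\E|\zeta_s-W^N(\chi_s)|^2\to0 .
\end{equation}

\begin{lemma}\label{lem:chaos}
Suppose that $\E\|\alpha-A^*\|^2\to0$. Then $n^{-1}\sum_jF(\omega_j)$ converges to the reference expectation of $F$ in every $L^p$, $p<\infty$, uniformly over $|F|\le1$. For tame $f$ and $f'$, we have $\E[W^N(f)W^N(f')]\to\langle f,f'\rangle$.
\end{lemma}
\begin{proof}
By \eqref{eq:gronwall}, $\sup_s|\Sigma_s-S^*_s|\to0$ in $L^2$. Construct independent reference agents from the same initial states and Poisson measures. An agent differs from its copy with probability at most $C\,\E\int_0^T(|\Sigma_s-S^*_s|+|\alpha_s-A^*_s|)\,ds$, which tends to zero. The first claim follows from the law of large numbers for the copies. The second follows from the first and the It\^o isometry.
\end{proof}

For $k\in\{1,2,\ldots,\infty\}$ let
\[
\cC^{(k)}=\cC^0+\int_0^T\tr\big(K_t^\top R_tK_t\,\Pi^{(k)}_t\big)\,dt .
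\]

\begin{proposition}\label{prop:upper}
If $(\mathcal P_N)$ has group size $k\le\infty$, then $\limsup_NN(\mathcal V^N-J^*)\le\cC^{(k)}$.
\end{proposition}
\begin{proof}
First let $k<\infty$, and take the groups to be the blocks of size $k$. Fix a grid $0=t_0<t_1<\cdots$ of $[0,T]$ and bounded statistics $g_\nu\in O_k(t_\nu)^l$. Let $[\cdot]_N$ truncate each coordinate at $\pm N^{1/4}$. For $t\in(t_\nu,t_{\nu+1}]$ we use
\begin{equation}\label{eq:control}
\fa_t=-K_t\Big((\cD\fa)_t+[\xi^N(g_\nu)]_N-\int_0^{t_\nu}\big(\nabla_sg_\nu\cdot(\cD\fa)_s+\nabla^A_sg_\nu\cdot\fa_s\big)ds\Big).
\end{equation}
This linear Volterra equation determines $\fa$ predictably from the observations, and
\[
\sup_{t\le t_{\nu+1}}|\fa_t|\le C\max_{\nu'\le\nu}\big|[\xi^N(g_{\nu'})]_N\big| .
\]
In particular $\alpha=A^*+N^{-1/2}\fa$ takes values in $U$ for large $N$ and tends uniformly to $A^*$.

For a component $g$ of $g_\nu$, the representation \eqref{eq:rep} gives
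\begin{equation}\label{eq:xi}
\xi^N(g)=W^N(g)+\sum_e\int_0^{t_\nu}\Big(\frac1n\sum_j\sum_{i\in I_j}\psi^{i,e}_s(\omega_j)\Big)\sqrt n\,\big(\beta_e(\Sigma_s,\alpha_s)-\beta^*_e(s)\big)ds .
\end{equation}
Hence $|\xi^N(g)|\le|W^N(g)|+C(\fm+\sup_{s\le t_\nu}|\fa_s|)$. By induction on $\nu$, every moment of $\xi^N(g_\nu)$ and of $\sup_t|\fa_t|$ is bounded. The truncation is therefore negligible in $L^2$.

Now expand $\beta_e$ in \eqref{eq:xi}, and use Lemma \ref{lem:chaos}, then \eqref{eq:gronwall} and \eqref{eq:zeta}. With errors that vanish in $L^2$,
\begin{align*}
\xi^N(g)&=W^N(g)+\int_0^{t_\nu}(\nabla_sg\cdot\fs_s+\nabla^A_sg\cdot\fa_s)\,ds+o(1)\\
&=W^N(\Gamma g)+\int_0^{t_\nu}\big(\nabla_sg\cdot(\cD\fa)_s+\nabla^A_sg\cdot\fa_s\big)ds+o(1).
\end{align*}
Thus $\fa_t+K_t(\cD\fa)_t+K_t\zeta_t=K_tW^N(\chi_t-\Gamma g_\nu)+o(1)$. Lemmas \ref{lem:cost}(a) and \ref{lem:chaos} give
\begin{equation}\label{eq:achieved}
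N(J^N[\alpha]-J^*)\to\cC^0+\sum_\nu\int_{t_\nu}^{t_{\nu+1}}\big\|R_t^{1/2}K_t(\chi_t-\Gamma g_\nu)\big\|^2dt .
\end{equation}

Bounded functions are dense in $O_k(t_\nu)$, so $\Gamma g_\nu$ can be taken arbitrarily close to the projection of $\chi_{t_\nu}$ on $\Gamma O_k(t_\nu)$. These projections are strongly continuous at almost every time, and $\chi$ is continuous in $L^2$. As the mesh tends to zero, the limit in \eqref{eq:achieved} approaches $\cC^{(k)}$ by dominated convergence.

For $k=\infty$, carry out the same argument with single agents as the groups $I_j$, and with the optimal linear statistics $g_\nu\in\Lin^l$. These are tame because their kernels are bounded. Each $\xi^N(g_\nu)$ depends only on $\sum_iy^i$, so the control is admissible for every partition.
\end{proof}

\subsection{What the planner cannot learn}
We keep the groups $I_1,\ldots,I_n$ of finite size $k$. Let $\cG_t$ be generated, up to time $t$, by the pooled signals of each group and the named signals of all remaining agents.

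\begin{proposition}\label{prop:lower}
Let the controls be predictable functionals of these observations, with $\E\|\alpha-A^*\|^2\to0$. Then for every $t$, every $\eta\in\R^l$ and all square-integrable $\cG_t$-measurable $X^N$,
\[
\liminf_N\E|\eta\cdot\zeta_t-X^N|^2\ge\eta\cdot\Pi^{(k)}_t\eta .
\]
\end{proposition}
\begin{proof}
Let $u\in H_k(t)$ be bounded and orthogonal to $O_k$. Put $\theta_s=\langle u,x_s\rangle$ and $w=(\Gamma^*)^{-1}u=u-\Lambda\theta$, which is tame. We claim that
\begin{equation}\label{eq:claim}
\E[W^N(w)\mid\cG_t]\to0\quad\text{in }L^2.
\end{equation}
Granting this, put $\tilde W=W^N(w)-\E[W^N(w)\mid\cG_t]$, which is orthogonal to $X^N$. By \eqref{eq:zeta} and Lemma \ref{lem:chaos},
\[
\E|\eta\cdot\zeta_t-X^N|^2\ge2\,\E[\eta\cdot\zeta_t\,\tilde W]-\E\tilde W^2\to2\langle\eta\cdot\chi_t,w\rangle-\|w\|^2 .
\]
Bounded functions are dense in $O_k^\perp$, as one sees by truncating and subtracting the conditional expectation. So these $w$ are dense in $(\Gamma O_k)^\perp$, and the supremum of the right side is $\eta\cdot\Pi^{(k)}_t\eta$. We prove \eqref{eq:claim} in three steps.

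\emph{Step 1: rates bounded below.} Since $W^N(w)$ is bounded in $L^4$, it suffices to prove convergence in $L^1$. Equivalently, $\E[\phi\,W^N(w)]\to0$ uniformly over functions $|\phi|\le1$ of the observations up to time $t$.

Replace each $\beta_e$ by $\max(\beta_e,c_0)$, where $2c_0=\min_{e,s,a}\beta_e(S^*_s,a)>0$. The new rates are Lipschitz and agree with the old ones when $\Sigma$ is in a fixed tube around $S^*$. Run both systems with the same feedback functional and the same noise. They coincide unless $\Sigma$ leaves the tube, which has vanishing probability. The hypothesis on $\alpha$ and the law of large numbers in Lemma \ref{lem:chaos} carry over, and $\E[\phi\,W^N(w)]$ changes by $o(1)$ uniformly in $\phi$. We may therefore work with the new rates.

\emph{Step 2: removing one group.} Let
\[
\Sigma^{(j)}_s=\frac1N\Big(\sum_{i\notin I_j}\delta_{\sigma^i_s}+kS^*_s\Big)=\Sigma_s-\frac{\sqrt k}N\,x_s(\omega_j).
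\]
Let $\PP^j$ be the law of the paths when the agents of $I_j$ have the rates $\beta^*_e$ and all others have the rates $\beta_e(\Sigma^{(j)},\alpha)$, with the same feedback functional $\alpha$. By Girsanov's theorem for point processes \cite{bremaud}, its density with respect to $\PP$ solves
\[
dD^j=D^j_-\sum_{i,e}(\rho^j_{i,e}-1)\,dM^{i,e},\quad D^j_0=1,\qquad
\rho^j_{i,e}=\begin{cases}\beta^*_e/\beta_e(\Sigma_-,\alpha),&i\in I_j,\\ \beta_e(\Sigma^{(j)}_-,\alpha)/\beta_e(\Sigma_-,\alpha),&i\notin I_j.\end{cases}
\]
We have $|\rho^j_{i,e}-1|\le C/N$ for $i\notin I_j$, and so
\[
\sum_{i,e}(\rho^j_{i,e}-1)^2\le C\big(|\Sigma_--S^*|^2+|\alpha-A^*|^2+N^{-1}\big)\le C .
\]
By It\^o's formula and Gronwall's inequality, every moment of $D^j_s$ is bounded. The It\^o isometry and H\"older's inequality then show that $D^j_s\to1$ in every $L^p$, $p<\infty$, uniformly in $j$ and $s$.

Under $\PP^j$, the group $I_j$ consists of reference agents. The other paths up to time $t$ are functions of its pooled signals up to time $t$ and of noise independent of $\omega_j$. Since $u\perp O_k$, the conditional expectation of $u(\omega_j)$ given $\cG_t$ vanishes under $\PP^j$. Therefore
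\begin{equation}\label{eq:exact}
\E[\mathcal W\mid\cG_t]=0,\qquad\text{where }\ \mathcal W=n^{-1/2}\sum_ju(\omega_j)D^j_t .
\end{equation}

\emph{Step 3: comparison of $\mathcal W$ and $W^N(w)$.} Let $\psi=\psi[u]$, and let $u^j_s$ be the expression \eqref{eq:rep} for $u$, stopped at $s$ and evaluated on $\omega_j$. This process is bounded, and $u^j_t=u(\omega_j)$. The product rule gives
\[
d(u^jD^j)=D^j_-\sum_{i,e}\big(1\{i\in I_j\}\,\psi^{i,e}\rho^j_{i,e}+u^j_-(\rho^j_{i,e}-1)\big)\,dM^{i,e}.
\]
So $\mathcal W$ has the same initial term as $W^N(w)$. For $i\in I_j$, its integrand against $n^{-1/2}dM^{i,e}$ is
\begin{equation}\label{eq:integrand}
D^j_-\big(\psi^{i,e}\rho^j_{i,e}+u^j_-(\rho^j_{i,e}-1)\big)+\sum_{j'\ne j}D^{j'}_-u^{j'}_-(\rho^{j'}_{i,e}-1).
\end{equation}

The following limits are in $L^2(\PP\otimes ds)$ and uniform in $i$. The first term of \eqref{eq:integrand} is $\psi^{i,e}+o(1)$. The second is at most $CN^{-1}\sum_{j'}D^{j'}_-$ in modulus. When $\Sigma$ is in the tube of half the radius and $N$ is large,
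\[
\rho^{j'}_{i,e}-1=-\frac{\sqrt k}N\,x_{s-}(\omega_{j'})\cdot D_S\log\beta_e(\Sigma_{s-},\alpha_s)+O(N^{-2}).
\]
We have $D^{j'}\to1$ and $\sqrt k\,n/N\to k^{-1/2}$, and Lemma \ref{lem:chaos} gives $n^{-1}\sum_{j'}u^{j'}_sx_s(\omega_{j'})\to\theta_s$. The second term therefore tends to $-k^{-1/2}\theta_s\cdot D_S\log\beta_e(S^*_s,A^*_s)$.

Thus \eqref{eq:integrand} equals $\psi^{i,e}[w]+o(1)$ on $\{\sigma^i_{s-}=\sigma_e\}$, the set that carries $dM^{i,e}$. For each of the $o(n)$ agents outside the groups, the integrand is a sum of the second kind and is bounded in $L^2$. By the It\^o isometry, $\E|\mathcal W-W^N(w)|^2\to0$. With \eqref{eq:exact}, this proves \eqref{eq:claim}.
\end{proof}

\subsection{The value of names}
Taking $g_\nu=0$ in \eqref{eq:control} gives the open-loop control $A^*$. By \eqref{eq:achieved}, its cost coefficient is $\cC^{\rm open}=\cC^0+\int_0^T\|R_t^{1/2}K_t\chi_t\|^2dt$.

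\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A4}. If $(\mathcal P_N)$ has group size $k\in\{1,2,\ldots,\infty\}$, then
\[
\lim_{N\to\infty}N(\mathcal V^N-J^*)=\cC^{(k)} .
\]
The sequence $\cC^{(k)}$ is either constant or strictly increasing, and as $k\to\infty$,
\[
\cC^{(k)}=\cC^{(\infty)}-\frac1k\int_0^T\tr\big(K_t^\top R_tK_t\,\Xi_t\big)\,dt+o(k^{-1}).
\]
It is strictly increasing if $\tilde\beta$ does not depend on $\Sigma$ and $\cC^{(\infty)}<\cC^{\rm open}$.
\end{theorem}
\begin{proof}
The statements about the sequence follow from Theorem \ref{thm:size}, applied to the rows $\eta$ of $R_t^{1/2}K_t$ and integrated in $t$. The uniform bound in part (b) justifies dominated convergence. By Proposition \ref{prop:upper}, only the lower bound on $\mathcal V^N$ remains.

Choose controls with $J^N[\alpha]\le\mathcal V^N+N^{-2}$. By the upper bound, Lemma \ref{lem:cost}(b) applies, and in particular $\E\|\alpha-A^*\|^2\to0$. If $k<\infty$, let the groups be the blocks of size $k$. The planner's observations are then $\cG_t$-measurable, and so is $\hat\fa_t+K_t(\cD\hat\fa)_t$. Apply Proposition \ref{prop:lower} to each row of $R_t^{1/2}K_t$. By Fatou's lemma, $\liminf_N\cR[\hat\fa]\ge\cC^{(k)}-\cC^0$, as required.

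If the group size is $\infty$, fix a finite $k$ and cut each block into groups of size $k$, with fewer than $k$ agents left over. For any $k'$, the fraction left over is at most $k/k'$ plus the fraction in blocks of size at most $k'$. Hence it tends to zero. The planner's observations are again $\cG_t$-measurable, so the same argument gives $\liminf_NN(\mathcal V^N-J^*)\ge\cC^{(k)}$. Now let $k\to\infty$.
\end{proof}

\section{Examples}

\subsection{Ising model}
We take the example of \cite[Section 5.1]{palmer} with no external field and $G=0$. Each agent has a spin $\varsigma=\pm1$, initially uniform. It flips up at rate $\alpha^0$, flips down at rate $\alpha^1$, and reports its spin at rate $q>0$. Let $U=[\underline a,\overline a]^2$ with $0<\underline a<1<\overline a$. In terms of the magnetization $S$, we have $b=A^0(1-S)-A^1(1+S)$ and $L=\mathcal I-\mb JS^2/2-\bs\beta^{-1}$, where
\[
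\mathcal I=\frac{1-S}{2\bs\beta}\,(A^0\log A^0-A^0+1)+\frac{1+S}{2\bs\beta}\,(A^1\log A^1-A^1+1).
\]
We assume $\bs\beta,\mb J>0$ and $\bs\beta\mb J<1$.

To check \ref{A2}, let $P(S)=\operatorname{artanh}(S)/(2\bs\beta)$. Maximizing over $A$ gives
\[
P(S)\,b-\mathcal I\le\bs\beta^{-1}\big(\sqrt{1-S^2}-1\big)\le-S^2/(2\bs\beta).
\]
Along any trajectory from $0$ we have $\int_0^TP(S_t)\dot S_t\,dt\ge0$, so $\int S^2/2\,dt\le\bs\beta\int\mathcal I\,dt$. Since $S$ stays in a compact subset of $(-1,1)$,
\[
J^{MF}[A]+T/\bs\beta\ge(1-\bs\beta\mb J)\int_0^T\mathcal I\,dt\ge c\,\|A-(1,1)\|^2 .
\]
Thus \ref{A2} holds with $A^*=(1,1)$ and $S^*=0$. The Riccati equation reduces to $\dot Z=8\bs\beta Z^2+4Z+\mb J/2$ with $Z_T=0$. For $t<T$ its solution lies strictly between $(\sqrt{1-\bs\beta\mb J}-1)/(4\bs\beta)$ and $0$. The other assumptions are immediate. If $\pi_k(t)$ denotes the error for the magnetization, then
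\[
\cC^{(k)}=\cC^0+8\bs\beta\int_0^TZ_t^2\,\pi_k(t)\,dt .
\]

Here $\Gamma$ is the identity, so $\pi_1(t)$ is the filtering error of a single spin. If its last report is $s$ time units old, its conditional mean is $\pm e^{-2s}$. Hence $\pi_1(t)=1-\int_0^tqe^{-(q+4)s}ds$. The spin has variance rate $4$, and comparison with \eqref{eq:KB} gives
\[
\dot\pi_1=4-4\pi_1-q\,\pi_1,\qquad\dot\pi_\infty=4-4\pi_\infty-q\,\pi_\infty^2,\qquad\pi_1(0)=\pi_\infty(0)=1 .
\]
The equilibria are
\[
\frac4{4+q}\quad\text{with names},\qquad\frac2{1+\sqrt{1+q}}\quad\text{without names}.
\]
An anonymous planner therefore needs the rate $q+q^2/4$ to match the equilibrium error of named signals at rate $q$. Both errors stay above their equilibria, and integrating the equations bounds $q\int\pi_1\,dt$ and $q\int\pi_\infty^2\,dt$ by $1+4T$. So as $q\to\infty$, the loss $\cC^{(1)}-\cC^0$ is of exact order $q^{-1}$, while $\cC^{(\infty)}-\cC^0$ is of exact order $q^{-1/2}$.

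We can also evaluate \eqref{eq:Xi}. Label the signals by $\upsilon=\pm1$. Then
\[
r=\varsigma_t-\sum_{(s,\upsilon)\in y}\upsilon\,\kappa_s,\qquad\kappa_s=\pi_\infty(s)\exp\Big(-\int_s^t(2+q\pi_\infty)\Big).
\]
By spin symmetry only the odd kernels $\varphi=\upsilon F(s,s')+\upsilon'F(s',s)$ matter. We apply the Mecke formula \cite{lp} conditionally on the spin path. It turns $r\perp\Lin$ into $\E[(r-\kappa_s\varsigma_s)\varsigma_s]=0$ for almost every $s$, and then gives
\[
\E[r\,y^{[2]}(\varphi)]=-q^2\iint F(s,s')\,\kappa_{s'}\,e^{-2|s-s'|}\,ds\,ds' .
\]
The signed signal process has the covariance operator $\mathcal K$ with kernel $q\,\delta(s-s')+q^2e^{-2|s-s'|}$. It is uncorrelated with the unsigned process, which is Poisson of rate $q$. Hence $|\varphi|_*^2=2q\int\langle F(\cdot,s'),\mathcal KF(\cdot,s')\rangle\,ds'$. Maximizing over $F$ yields
\[
\lim_{k\to\infty}k\big(\pi_\infty(t)-\pi_k(t)\big)=q^3\int_0^t\kappa_s^2\,\big\langle e^{-2|\cdot-s|},\mathcal K^{-1}e^{-2|\cdot-s|}\big\rangle\,ds>0 .
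\]
The order $k^{-1}$ in Theorems \ref{thm:size} and \ref{thm:main} is therefore attained.

\subsection{SIR epidemic model}
In the example of \cite[Section 5.2]{palmer} the agents interact. A susceptible agent is infected at rate $\alpha\Sigma^1$, where $\Sigma^1$ is the infected fraction. An infected agent recovers at rate $\bs\gamma>0$ and tests positive at rate $\bs\nu>0$. The costs are $G=0$ and
\[
L=\mb k\big(\alpha/\mb b-1-\log(\alpha/\mb b)\big)+\mb c\,\Sigma^1,\qquad\mb k,\mb b,\mb c>0.
\]
Let $U\subset(0,\infty)$ be a compact interval with $\mb b$ in its interior, and let $S^1_0>0$. Then \ref{A1} and \ref{A3} hold.

The remaining assumptions hold at least when $\mb c$ is small, the other data being fixed. Indeed, the second variation of $A\mapsto\int S_t^1\,dt$ is bounded on $L^2$, so $J^{MF}$ is then strongly convex and has quadratic growth at its minimizer. The co-state is $O(\mb c)$, so the Pontryagin principle gives a continuous interior minimizer $A^*=\mb b+O(\mb c)$. Finally $R_t=\mb k/(2(A^*_t)^2)$ and $Q_t,V_t=O(\mb c)$, so the Riccati equation has a solution on $[0,T]$.

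Let $\eta$ select the infected coordinate and let $t>0$. The Kalman kernel at $s=t$ equals $\pi_\infty(t)/S^{*,1}_t$. This is positive, since $\pi_\infty(t)=0$ would give $\dot\pi_\infty(t)=\eta\cdot\Theta_t\eta>0$ by \eqref{eq:KB}, and hence a negative variance just before $t$. So $\kappa\neq0$, and Theorem \ref{thm:size}(c) applies. At every positive time, the error in the infected fraction decreases strictly with each reduction of the group size.

\end{document}
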